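\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Pall}{P_{\rm all}}
\newcommand{\Pcut}{P_{\rm cut}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cut}{cut}

\title{Memory Capacity of Globally Gated Deep Linear Networks\\ at Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Globally Gated Deep Linear Networks (GGDLNs) were introduced as a solvable model of finite-width learning. Their memory capacity, $P_\infty=N_0\binom{M+L-1}{L}$ for input dimension $N_0$, $M$ gating units and depth $L$, was nevertheless derived for widths $N\gg M^L$. We ask how many examples a narrower network can store. We assume analytic gatings whose effective inputs are linearly independent, as holds for generic softmax gatings. For $N\le N_0$ and every depth, we find the exact number of random labels that can be fitted with positive probability. For arbitrary widths $N\ge2$, we bound the capacity by a minimum cut of the network. We prove that this bound is attained up to a factor $O(1+L/M)$, even if every labeling has to be fitted. The factor is also bounded when $M$ is bounded or $N\le\max(L,N_0)$. Consequently, at fixed $N_0$, the width needed to reach a fixed fraction (less than one) of $P_\infty$ is of order $M^{\lfloor L/2\rfloor}$ for fixed $L$, and of order $L^{(M-2)/2}$ for fixed $M$.
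\end{abstract}

\section{Introduction}

The number of random examples that a network can store is one of the oldest measures of its expressive power \cite{cover}. For many standard architectures it is proportional, or nearly proportional, to the number of weights \cite{vershynin,mt,madden}. Gated linear networks \cite{fiat,veness} separate a fixed nonlinearity from learned linear weights, and their capacity can be limited by the gatings rather than by the weights.

Li and Sompolinsky \cite{ls} proposed GGDLNs, in which the same $M$ gating units serve all neurons in all layers. They observed that the output is a linear function of $P_\infty=N_0\binom{M+L-1}{L}$ effective inputs. When $N\gg M^L$ the effective weights are unconstrained, and so the capacity is $P_\infty$. With six gatings and ten layers, however, $M^L$ already exceeds $6\times10^7$. At smaller widths the attainable effective weights form a nonlinear set, and the regression argument no longer applies. What is the capacity then, and how wide must the network be to approach $P_\infty$?

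The difficulty comes from the sharing of the gatings. With separate gatings in each layer the effective weights would form a tensor train, whose dimension is known \cite{holtz}. Shared gatings commute, so that different orderings of the same gatings give the same effective input. The network is then a homogeneous algebraic branching program \cite{nisan} in commuting variables, with $N_0$ outputs. Earlier work on such programs gives lower bounds for explicit polynomials and a description by chains of ideals \cite{ggil}, and reconstructs random programs of width $O(\sqrt M)$ \cite{kns}. Square-root savings in the cost of a general polynomial are known in related models \cite{ps,lovett,boralevi}, and dimension is an established measure of expressivity for polynomial networks \cite{ktb}. To our knowledge, none of these works determines the dimension needed here.

First, we compute the capacity exactly for networks that are no wider than their input. Second, we bound the capacity at every width by a minimum cut, and prove a lower bound that matches it within a factor $O(1+L/M)$. Finally, we determine the width at which the capacity saturates, up to the same factor and a logarithm. The lower bounds require a nondegeneracy condition on the gatings, stated in Section~\ref{sec:model}. All proofs are in the Appendix.

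\section{Globally gated deep linear networks}\label{sec:model}

We absorb the normalization factors of \cite{ls} into the weights, and number the layers starting from the readout. The network computes
\begin{equation}
f({\bf x})=A_1({\bf g})A_2({\bf g})\cdots A_L({\bf g})A_{L+1}{\bf x},\qquad
A_l({\bf g})=\sum_{m=1}^M g_mA_l^m,\qquad {\bf g}={\bf g}({\bf x}).
\end{equation}
The readout $A_1$ is $1\times N$, the layers $A_2,\dots,A_L$ are $N\times N$, and the ungated input layer $A_{L+1}$ is $N\times N_0$. Throughout, $M\ge2$ and $L\ge1$. We write
\begin{equation}
D_k=\binom{M+k-1}{k},\qquad \Delta_k=\binom{M+k-2}{k},\qquad P_\infty=N_0D_L .
\end{equation}
Thus $D_k$ and $\Delta_k$ count the monomials of degree $k$ in $M$ and in $M-1$ variables, and $D_k=\Delta_0+\dots+\Delta_k$.

\textbf{Gatings:} All theorems and the corollary assume the following condition.
\begin{quote}
(G) The inputs range over a connected open set on which ${\bf g}$ is real analytic, and the $P_\infty$ functions $g_{m_1}({\bf x})\cdots g_{m_L}({\bf x})x_j$, with $m_1\le\dots\le m_L$, are linearly independent.
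\end{quote}
This independence is what the count in \cite{ls} presupposes. It holds for softmax gatings $g_m\propto\exp({\bf u}_m^\top{\bf x}+b_m)$ with generic ${\bf u}_m$, the form produced by soft k-means. Indeed, after clearing the common denominator, the functions are coordinates multiplied by distinct exponentials. Our upper bounds hold for arbitrary gatings.

\textbf{Memory capacity:} Since the output is nonlinear in the weights, there are two natural thresholds. Let $P_c$ be the largest $P$ such that, for almost every set of $P$ inputs, independent Gaussian labels can be fitted exactly with positive probability. Let $\Pall$ be the largest $P$ such that, for almost every set of $P$ inputs, every real labeling can be fitted exactly. A threshold defined by fitting with high probability, or with probability one, lies between $\Pall$ and $P_c$. Lemma~\ref{lem:rank} shows that $P_c$ is the dimension of the set of functions that the network can represent.

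\section{Exact capacity of networks no wider than their input}

If $N\ge D_L$, each monomial in the gatings can be given its own path through the network, so $\Pall=P_c=P_\infty$. The next theorem covers every other width up to $N_0$.

\begin{theorem}\label{thm:exact}
Assume (G) and $N\le\min(N_0,D_L)$. Then
\begin{equation}\label{eq:exact}
P_c=N(N_0-N+1)+N\sum_{l=1}^Lh_l,\qquad h_l=\min\{\Delta_l,\,(M-1)N\},
\end{equation}
with one exception: if $N<M$, then $h_2=(M-1)N-\binom N2$.
\end{theorem}

\textbf{Dependence on depth:} An $N\times N$ gated layer has $MN^2$ weights, of which $N^2$ amount to a change of basis. Counting parameters would therefore assign it $(M-1)N^2$ examples. For $N\ge M$, Eq.~\eqref{eq:exact} shows that it stores this many exactly when it is far enough from the readout that $\Delta_l\ge(M-1)N$. Layers closer to the readout are limited by the number of available monomials. With two gatings $\Delta_l=1$, and every layer adds only $N$ examples.

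For example, take $N_0=784$, $M=6$, $L=10$ and $N=50$. The capacity is $P_c=109{,}800$. The number of weights minus the $LN^2$ changes of basis is $149{,}500$, while $P_\infty=2{,}354{,}352$.

\textbf{Dependence on width:} If $N\ge\max\{M-1,\,D_L/(M+L-1)\}$, then $h_l=\Delta_l$ for all $l$, and Eq.~\eqref{eq:exact} becomes $P_c=N(N_0+D_L-N)$. This is the dimension of the set of all $D_L\times N_0$ matrices of rank at most $N$. In particular, when $N_0\ge\max\{M-1,\,D_L/(M+L-1)\}$, the smallest width with $P_c=P_\infty$ is exactly $\min(N_0,D_L)$.

\section{Capacity at arbitrary width}

\subsection{A minimum cut}

When $N>N_0$, the layers near the input are also limited by a shortage of monomials. There are then three limits on what layer $l$ can contribute:
\begin{equation}
\alpha_l=N\Delta_l,\qquad \beta=(M-1)N^2,\qquad \gamma_l=NN_0\Delta_{L+1-l}.
\end{equation}
They come from the readout side, from the layer's own weights, and from the input side. Put $w_l=\min\{\alpha_l,\beta,\gamma_l\}$ for $l\le L$, put $w_{L+1}=\gamma_{L+1}=NN_0$, and define
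\begin{equation}
\Pcut=\sum_{l=1}^{L+1}w_l,\qquad \kappa=\min\{P_\infty,\Pcut\}.
\end{equation}
To interpret $\Pcut$, cut the network at two hidden layers and replace its two ends by arbitrary polynomials in the gatings. Then $\Pcut$ is the resulting parameter count, minimized over the two cuts (Appendix~\ref{app:upper}).

\begin{theorem}\label{thm:cut}
Assume (G) and $N\ge2$. Then
\begin{equation}
\kappa/\Lambda\ \le\ \Pall\ \le\ P_c\ \le\ \kappa ,
\end{equation}
where $\Lambda$ can be taken to be any of the following, with $C$ an absolute constant:
\begin{enumerate}
\item[(a)] $C(1+L/M)$;
\item[(b)] a constant depending only on $M$;
\item[(c)] $C$, provided that $N\le\max(L,N_0)$.
\end{enumerate}
\end{theorem}

For networks with at least as many gatings as layers, this determines the capacity up to an absolute constant at all widths $N\ge 2$ and all input dimensions, under either definition.

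\subsection{Shallow and deep limits}

In two opposite limits we also obtain the leading constant. For $M\ge5$ define
\begin{equation}
\rho_M=\frac{M(M-1)^2}{(M-2)(M-3)(M-4)},\qquad
\tau=\frac1{\Pcut}\Big[w_{L+1}+\sum_{l=1}^Lw_l^2\Big(\frac1{\alpha_l}+\frac1\beta+\frac1{\gamma_l}\Big)\Big].
\end{equation}
The factor $\rho_M$ decreases from $40/3$ to $1$ as $M$ grows. The factor $\tau$ lies in $[1,3]$. It is close to $1$ if, in each layer, one of the three limits is much smaller than the other two.

\begin{theorem}\label{thm:sharp}
Assume (G).
\begin{enumerate}
\item[(a)] If $M\ge5$, then
\begin{equation}\label{eq:harmonic}
\frac1{P_c}\le e^{2L/N}\left[\frac1{P_\infty}+\frac{\rho_M\tau+4L/(M-2)}{\Pcut}\right].
\end{equation}
\item[(b)] If $M\ge4$ and $N\ge3$, then
\begin{equation}\label{eq:deep}
(M-1)(N-2)^2(L-4N)\le\Pall\le P_c\le(M-1)N^2L+NN_0 .
\end{equation}
\end{enumerate}
\end{theorem}

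\textbf{Shallow networks:} If $L/M\to0$ and $L/N\to0$, Eq.~\eqref{eq:harmonic} gives $P_c\ge\kappa/(4+o(1))$. More precisely, fix $L$ and let $M\to\infty$ with $N=\lceil M^\nu\rceil$ and $N_0=\lceil M^{\nu_0}\rceil$, where $\nu>0$ and $\nu_0\ge0$. The exponents of $M$ in $\alpha_l$, $\beta$, $\gamma_l$ and $P_\infty$ are
\[
\nu+l,\qquad 1+2\nu,\qquad \nu+\nu_0+L+1-l,\qquad \nu_0+L .
\]
Outside finitely many lines in the $(\nu,\nu_0)$ plane these exponents are distinct. Then $\tau\to1$ and $\Pcut/P_\infty$ tends to zero or infinity, so that $P_c/\kappa\to1$.

\textbf{Deep networks:} Suppose that $M\ge4$, $N\to\infty$, $L/N\to\infty$ and $N_0=o(LMN)$. By Eq.~\eqref{eq:deep}, both capacities equal $(1+o(1))(M-1)N^2L$.

\subsection{The width at which capacity saturates}

Let $N_*$ be the smallest width with $\Pcut\ge P_\infty$.

\begin{corollary}\label{cor:width}
Assume (G), let $0<\epsilon<1$, and take $\Lambda$ from Theorem~\ref{thm:cut}(a) or (b). If $N<N_*$, then $P_c<P_\infty N/(N_*-1)$. If $N\ge2N_*\lceil\Lambda\log(1/\epsilon)\rceil$, then $\Pall\ge(1-\epsilon)P_\infty$.
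\end{corollary}

Taking $\epsilon=1/(2P_\infty)$ gives $\Pall=P_\infty$, at the price of a logarithmic factor in the width. For fixed $N_0$, evaluating the sum $\Pcut$ gives
\begin{align*}
L\text{ fixed},\ M\to\infty:&\qquad \Pcut\asymp N\min\{MN,M^{\lceil L/2\rceil}\}, & N_*&\asymp M^{\lfloor L/2\rfloor};\\
M\text{ fixed},\ L\to\infty:&\qquad \Pcut\asymp NL\min\{N,L^{M-2}\}, & N_*&\asymp L^{(M-2)/2}.
\end{align*}
In the first case, roughly the square root of $M^L$ suffices. In the second, the required width is polynomial in the depth.

\section{Discussion}

In the thermodynamic limit of \cite{ls}, $M$ and $L$ stay fixed while $N$ diverges, so eventually $N\ge D_L$ and the capacity is $P_\infty$. Our results describe the networks outside that limit. For $P_c<P\le P_\infty$ the infinite-width kernel matrix is invertible for almost every set of inputs, but the finite network almost surely cannot fit random labels. A theory based on zero-error solutions cannot apply in this range, which Theorems~\ref{thm:exact} and~\ref{thm:cut} locate.

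Several limitations remain. The exact formula concerns $P_c$, and we do not know $\Pall$ exactly. When $N>\max(L,N_0)$ and both $M$ and $L/M$ diverge, we have not shown that $\Lambda$ stays bounded. We also do not know whether the logarithmic factor for exact saturation can always be removed. Finally, step-function gatings violate (G), and for them only our upper bounds apply. For gatings with values in $\{0,1\}$ and $L\ge3$, even $P_\infty$ is an overestimate, because $g_1^2g_2=g_1g_2^2$. Their capacity at finite width is a natural next question.

\appendix
\begin{center}{\Large\bf Supplementary Information}\end{center}

\section{Derivation of the exact capacity}

\subsection{Capacity and the rank of the Jacobian}

Treat $g_1,\dots,g_M$ as indeterminates. Let $S_k$ be the space of forms (homogeneous polynomials) of degree $k$ in them, and $\bar S_k$ the space of such forms in $g_1,\dots,g_{M-1}$. A bar over a polynomial means that $g_M$ is set to zero. The weights $\Theta$ determine the row vector
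\[
F(\Theta)=A_1\cdots A_{L+1}\in S_L^{N_0},
\]
and $f({\bf x})=F({\bf g}({\bf x})){\bf x}$. Let $J(\Theta)$ be the Jacobian of $\Theta\mapsto F$, and let $d$ be its maximal rank. The minors of $J$ are real polynomials. Hence $d$ is attained at generic weights and is the same for real and complex weights. It equals the dimension of the image of $F$. We write $d(N)$ or $d_L$ when the width or the depth varies.

We use two elementary constructions. A \emph{lane}, meaning a subnetwork of width one, can compute any product of linear forms. Networks placed side by side, with block-diagonal layers, add their outputs, and the range of the combined Jacobian contains the sum of their ranges. Giving distinct monomials their own lanes and varying $A_{L+1}$ shows that
\begin{equation}\label{eq:lanes}
d\ge\min\{P_\infty,NN_0\}.
\end{equation}

The following reduction, including the doubling of the width, follows Madden and Thrampoulidis \cite{mt}.

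\begin{lemma}\label{lem:rank}
For any gatings, $P_c\le d$. Under (G), $P_c=d$, and $\Pall\ge\operatorname{rank}J(\Theta)$ for every real $\Theta$ with $F(\Theta)=0$. In particular, $\Pall(N)\ge d(\lfloor N/2\rfloor)$ for $N\ge2$.
\end{lemma}

\begin{proof}
The $P$ training outputs are linear functions of $F$, so their Jacobian has rank at most $d$. If $P>d$, the attainable labels have measure zero by Sard's theorem.

Conversely, let $\Theta$ be real and $P\le\operatorname{rank}J(\Theta)$. By (G), the range of $J(\Theta)$ gives $P$ linearly independent analytic functions of ${\bf x}$. The determinant of their values at $P$ inputs is nonzero for some inputs, and hence for almost all inputs. For these inputs the map from weights to outputs is a submersion at $\Theta$, so the attainable labels contain a neighborhood of the outputs at $\Theta$. This proves $P_c=d$.

If $F(\Theta)=0$, this is a neighborhood of zero. Rescaling the readout then gives every labeling. Finally, place a generic network of width $\lfloor N/2\rfloor$ beside its negative. The result has $F=0$ and Jacobian rank at least $d(\lfloor N/2\rfloor)$.
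\end{proof}

\subsection{Inserting a layer}

The next lemma measures the gain from one more layer by restricting to a hyperplane, in the spirit of the Horace method \cite{horace}.

\begin{lemma}\label{lem:insert}
Let $k\ge2$. Split any network of depth $k-1$ at a hidden layer as $F=pq$. Let $p_s$ be the entries of the row vector $p$, and let $q_t$ be the rows of the $N\times N_0$ matrix $q$. Then
\[
d_k\ge d_{k-1}+\dim\operatorname{span}\{g_m\bar p_s\bar q_t:\ m<M,\ s,t\le N\}.
\]
\end{lemma}

\begin{proof}
The dimension of the span is the rank of a matrix that is polynomial in the weights, so it is maximal at generic weights. We may therefore assume that the Jacobian of the given network has a range $T$ of dimension $d_{k-1}$.

Insert the layer $g_MI$ between $p$ and $q$, and let $T'$ be the range of the new Jacobian. Varying the old layers shows that $g_MT\subset T'$. Varying the new layer shows that $g_mp_sq_t\in T'$. Now consider the linear map on $T'$ that sets $g_M=0$. Its kernel contains $g_MT$, and its image contains the stated span.
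\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

We use the theorem of Hochster and Laksov \cite{hl}: \emph{if $f_1,\dots,f_N$ are generic complex forms of degree $i\ge2$ in $n$ variables $z_1,\dots,z_n$, then the products $z_mf_s$ span a space of dimension $\min\{nN,\binom{n+i}{i+1}\}$.}

Let $\chi_l$ be the dimension of the set of products $v_l=A_1\cdots A_l\in S_l^N$. A square input layer can be absorbed into $A_l$, so $\chi_l$ is the value of $d_l$ when $N_0=N$. Clearly $\chi_1=NM=N(1+h_1)$. We prove by induction that
\begin{equation}\label{eq:chi}
\chi_l=\chi_{l-1}+Nh_l\qquad(l\ge2).
\end{equation}
Lemma~\ref{lem:insert} with $q=I$ gives, for any product $p$ of $l-1$ layers,
\begin{equation}\label{eq:chilow}
\chi_l\ge\chi_{l-1}+N\dim\operatorname{span}\{g_m\bar p_s:\ m<M,\ s\le N\}.
\end{equation}
In the other direction,
\begin{equation}\label{eq:chiup}
\chi_l\le ND_l,\qquad \chi_l\le\chi_{l-1}+(M-1)N^2 .
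\end{equation}
For the second bound, write a generic layer as $A_l=A_l^M(g_MI+\sum_{m<M}g_mC^m)$ and absorb $A_l^M$ into $A_{l-1}$.

\paragraph{The case $N\ge M$.} If $\Delta_l\le(M-1)N$, the same holds for all smaller indices, so $\chi_{l-1}=ND_{l-1}$ by induction. The first bound in Eq.~\eqref{eq:chiup} then gives $\chi_l\le\chi_{l-1}+Nh_l$. If $\Delta_l>(M-1)N$, the second bound gives the same inequality.

For the reverse inequality, note that $\Delta_2=M(M-1)/2\le(M-1)N$. When $l=2$, choose $p$ whose entries span $\bar S_1$. The span in Eq.~\eqref{eq:chilow} is then $\bar S_2$, of dimension $h_2$.

When $l\ge3$, let $i$ be the largest index $i\le l-1$ with $\Delta_i\le(M-1)N$. Then $i\ge2$, and $\chi_i=ND_i$ by induction. The products $v_i$ are therefore Zariski dense in $S_i^N$, and we can choose one for which $\bar v_i$ is generic in $\bar S_i^N$. Append layers $g_1I$ to obtain $p=g_1^{\,l-1-i}v_i$. By the Hochster--Laksov theorem with $n=M-1$, the span in Eq.~\eqref{eq:chilow} has dimension $\min\{(M-1)N,\Delta_{i+1}\}$. If $i=l-1$, this is $h_l$ by definition. If $i<l-1$, both it and $h_l$ equal $(M-1)N$.

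\paragraph{The case $N<M$.} Use lanes to compute $p=(g_1^{l-1},\dots,g_N^{l-1})$. For $l\ge3$, the $(M-1)N$ monomials $g_mg_s^{l-1}$ with $m<M$ and $s\le N$ are distinct. Thus $h_l=(M-1)N$, and Eqs.~\eqref{eq:chilow} and~\eqref{eq:chiup} give Eq.~\eqref{eq:chi}.

For $l=2$ there are $(M-1)N-\binom N2=h_2$ distinct monomials, which gives the lower bound. For the upper bound, all entries of $v_2$ lie in $S_1V$ for some $N$-dimensional subspace $V\subset S_1$. The choice of $V$ has $N(M-N)$ parameters, and $\dim S_1V=MN-\binom N2$. Hence
\[
\chi_2\le N(M-N)+N\Big(MN-\binom N2\Big)=\chi_1+Nh_2 .
\]
This completes the proof of Eq.~\eqref{eq:chi}.

\paragraph{The input layer.} Regard $v_L$ as a $D_L\times N$ matrix of coefficients. Its generic rank is $N$, since $N\le D_L$ and lanes can compute distinct monomials. A generic $A_{L+1}$ also has rank $N$, since $N\le N_0$. The factorizations of $F=v_LA_{L+1}$ through dimension $N$ are therefore exactly $(v_LG,G^{-1}A_{L+1})$ with $G$ invertible, and each $v_LG$ is again a product of $L$ layers. The generic fiber of $(v_L,A_{L+1})\mapsto F$ thus has dimension $N^2$. It follows that $d=\chi_L+NN_0-N^2$, which is Eq.~\eqref{eq:exact}. \qed

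\section{Derivation of the minimum cut law}

\subsection{The upper bound}\label{app:upper}

Clearly $d\le P_\infty$. The sequence $\alpha_l$ is nondecreasing, $\gamma_l$ is nonincreasing, and $w_1=\alpha_1$. Hence there are $1\le i\le j\le L$ such that $w_l=\alpha_l$ for $l\le i$, $w_l=\beta$ for $i<l\le j$, and $w_l=\gamma_l$ for $l>j$.

For generic weights, change bases in the hidden layers one after another so that $A_1^M=(1,0,\dots,0)$ and $A_l^M=I$ for $2\le l\le L$. Write $F=pA_{i+1}\cdots A_jq$. The vector $p\in S_i^N$ has a prescribed coefficient of $g_M^i$, each middle layer has $\beta$ free entries, and $q\in S_{L-j}^{N\times N_0}$. Therefore
\begin{equation}\label{eq:upper}
d\le N(D_i-1)+(j-i)\beta+NN_0D_{L-j}=\Pcut .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

We bound the rank of the Jacobian through its second moment at random weights. Writing a second moment as a sum over cuts is a technique from random tensor networks \cite{hayden,hastings}, and related path sums describe fluctuations of the tangent kernel \cite{hn}. Here the sum can still be evaluated after the gatings are made to commute.

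\paragraph{An exact second moment.} Let all weights be independent standard complex Gaussians. Define $\hat F\in(\mathbb C^M)^{\otimes L}\otimes\mathbb C^{N_0}$ by
\[
\hat F_{m_1\dots m_Lc}=(A_1^{m_1}\cdots A_L^{m_L}A_{L+1})_c .
\]
The $l$th tensor factor belongs to layer $l$, and $\E\hat F\hat F^*=N^LI$. Let $\Pi$ be the orthogonal projector that symmetrizes the first $L$ factors. We identify its range with $S_L^{N_0}$, so that $F=\Pi\hat F$ and $\Tr\Pi=P_\infty$.

Let $J_l$ be the block of $J$ that belongs to layer $l$, and put $R_l=J_lJ_l^*/(N^LP_\infty)$. Since $F$ is linear in $A_l$, the matrix $J_lJ_l^*$ is the average of $FF^*$ over $A_l$ alone. In particular $\E\Tr R_l=1$.

For a nonempty set of layers $X\subset\{1,\dots,L+1\}$, let $\partial X$ be the set of $k\in\{1,\dots,L\}$ such that exactly one of $k$ and $k+1$ lies in $X$. Define
\[
n_X=\begin{cases}D_{|X|},&L+1\notin X,\\ N_0D_{|X|-1},&L+1\in X,\end{cases}
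\qquad \cut(X)=N^{|\partial X|}n_X .
\]

\begin{lemma}\label{lem:wick}
For all $l$ and $l'$, \ $\E\Tr(R_lR_{l'})=\sum_{X\ni l,l'}1/\cut(X)$.
\end{lemma}

\begin{proof}
Obtain $\hat F'$ from $\hat F$ by resampling $A_l$. Obtain $\hat F''$ from $\hat F$ by independently resampling $A_{l'}$. Then
\[
(N^LP_\infty)^2\,\E\Tr(R_lR_{l'})=\E\big[(\hat F'^{*}\Pi\hat F'')(\hat F''^{*}\Pi\hat F')\big].
\]
Apply Wick's formula in each layer. Either each of the two networks is paired with its own conjugate, or each is paired with the conjugate of the other. Let $X$ be the set of layers with the first pairing. The two networks have independent weights in layers $l$ and $l'$, so these layers must lie in $X$. Both pairings occur in all other layers.

The sum over the neuron indices between layers $k$ and $k+1$ gives $N^2$ if the two layers have the same pairing, and $N$ otherwise. Together these sums give $N^{2L-|\partial X|}$. The sum over gating and input indices gives $\Tr[(\Tr_{X^c}\Pi)^2]$, where $\Tr_{X^c}$ is the partial trace over the factors outside $X$.

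The operator $\Tr_{X^c}\Pi$ is supported on the tensors that are symmetric in the remaining gating factors. This space has dimension $n_X$ and is irreducible under $U(M)\times U(N_0)$. The operator commutes with this group and has trace $P_\infty$. By Schur's lemma it acts there as the scalar $P_\infty/n_X$, so its square has trace $P_\infty^2/n_X$. The term indexed by $X$ is therefore $(N^LP_\infty)^2/\cut(X)$.
\end{proof}

The matrix $R=\sum_lw_lR_l$ is positive semidefinite and has rank at most $d$, so $(\Tr R)^2\le d\Tr R^2$. Write $w(X)=\sum_{l\in X}w_l$. Taking expectations gives
\begin{equation}\label{eq:energy}
\Pcut^2=(\E\Tr R)^2\le\E(\Tr R)^2\le d\sum_X\frac{w(X)^2}{\cut(X)} .
\end{equation}

\paragraph{Reduction to intervals.} If $X$ consists of $b$ maximal intervals $B$, then $w(X)^2\le b\sum_Bw(B)^2$. Fix an interval $B$. A set $X$ having $B$ as a maximal interval is determined by $\Omega=\partial X\setminus\partial B$. It satisfies $\cut(X)\ge N^{|\Omega|}\cut(B)$ and $b\le1+|\Omega|\le2^{|\Omega|}$. Summing over $\Omega\subset\{1,\dots,L\}$ yields
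\begin{equation}\label{eq:intervals}
\sum_X\frac{w(X)^2}{\cut(X)}\le\Big(1+\frac2N\Big)^L\sum_{B\text{ interval}}\frac{w(B)^2}{\cut(B)} .
\end{equation}

\paragraph{Summing over intervals.} We have $1/D_k=(M-1)\int_0^1t^k(1-t)^{M-2}\,dt$. Summing under the integral gives, for $M\ge5$,
\begin{equation}\label{eq:sums}
\sum_{k\ge j}\frac1{D_k}=\frac{M-1}{M-2}\,\frac1{\Delta_j},\qquad \sum_{k\ge1}\frac{k^2}{D_k}=\frac{\rho_M}{M-1}.
\end{equation}
We also use $D_{j-1}=j\Delta_j/(M-1)$. There are four kinds of intervals.

The whole interval $[1,L+1]$ contributes $\Pcut^2/P_\infty$.

An interval $[1,k]$ with $k\le L$ has cut $ND_k$. For $l\le L$ we have $\sum_{l'<l}w_{l'}\le ND_{l-1}\le\alpha_lL/(M-1)$. By Eq.~\eqref{eq:sums}, these intervals contribute at most
\[
\frac{M-1}{M-2}\sum_{l,l'\le L}\frac{w_lw_{l'}}{\alpha_{\max(l,l')}}
\le\frac{M-1}{M-2}\sum_{l\le L}\frac{w_l^2}{\alpha_l}+\frac{2L}{M-2}\Pcut .
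\]

An interval $[k,L+1]$ with $k\ge2$ has cut $NN_0D_{L+1-k}$. For $l\le L$ we have $\sum_{l'>l}w_{l'}\le NN_0D_{L-l}\le\gamma_lL/(M-1)$. These intervals contribute at most
\[
\frac{M-1}{M-2}\sum_{l,l'\le L+1}\frac{w_lw_{l'}}{\gamma_{\min(l,l')}}
\le\frac{M-1}{M-2}\sum_{l\le L+1}\frac{w_l^2}{\gamma_l}+\frac{2L}{M-2}\Pcut .
\]

An interval $B\subset[2,L]$ of length $k$ has cut $N^2D_k$ and satisfies $w(B)^2\le k\sum_{l\in B}w_l^2$. Each layer lies in at most $k$ such intervals. They contribute at most
\[
\sum_{k\ge1}\frac{k^2}{N^2D_k}\sum_{l\le L}w_l^2=\rho_M\sum_{l\le L}\frac{w_l^2}\beta .
\]

Since $(M-1)/(M-2)\le\rho_M$, the total is at most $\Pcut^2/P_\infty+\Pcut[\rho_M\tau+4L/(M-2)]$. Substituting into Eqs.~\eqref{eq:energy} and~\eqref{eq:intervals}, and using $P_c=d$, proves Eq.~\eqref{eq:harmonic}. \qed

\subsection{Networks that compute monomials}

Eq.~\eqref{eq:harmonic} is weak when $L\gg N$ and does not cover $M\le4$. For these cases we split the digits of the exponents between the two halves of the network, an idea familiar from polynomial evaluation \cite{ps,boralevi}.

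\begin{lemma}\label{lem:digits}
Let $k\ge2$ and $0\le r\le M-2$, and let $K$ be a power of two with $4r(K-1)\le k-1$. Then
\[
d_k-d_{k-1}\ge(M-1)\min\{N^2/4,\ K^r\min(N,N_0)\}.
\]
For $r\ge1$, the largest admissible $K$ is at least $k/(8r)$.
\end{lemma}

\begin{proof}
A vector $u\in\{0,\dots,K-1\}^r$ has $Q=r\log_2K$ binary digits. Put
\[
n=\min(N,N_0),\qquad i=\min\{Q,\lfloor\log_2N\rfloor\},\qquad j=\min\{Q-i,\lfloor\log_2(N/n)\rfloor\},
\]
and choose disjoint sets of $i$ and of $j$ digit positions. Associate to $u$ the monomial $g_1^{2u_1}\cdots g_r^{2u_r}$, whose degree is at most $\lfloor(k-1)/2\rfloor$.

As entries of $p$, take the $2^i$ monomials whose digits are supported on the first set, multiplied by powers of $g_{M-1}$ to reach degree $\lceil(k-1)/2\rceil$. As rows of $q$, take the $2^j$ monomials supported on the second set, padded in the same way to degree $\lfloor(k-1)/2\rfloor$, and multiply each by each of $n$ coordinate vectors. Both lists have at most $N$ members, so lanes compute them. Unused lanes are set to zero.

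The products $g_mp_sq_t$ with $m<M$ are distinct monomial vectors. Indeed, if $m\le r$, then $g_m$ is the only one of $g_1,\dots,g_r$ with an odd exponent. If $r<m<M-1$, then $g_m$ is the only one of $g_{r+1},\dots,g_{M-2}$ that appears. If neither feature is present, then $m=M-1$. Once $m$ is known, the digits and the coordinate vector determine $s$ and $t$.

Lemma~\ref{lem:insert} now gives $d_k-d_{k-1}\ge(M-1)2^{i+j}n$. If $i+j=Q$, then $2^{i+j}n=K^rn$. Otherwise $2^i>N/2$ and $2^jn>N/2$. Finally, maximality of $K$ implies $2K>1+(k-1)/(4r)\ge k/(4r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

The upper bound is Eq.~\eqref{eq:upper}. We first prove $d\ge\kappa/\Lambda$ for all $N\ge1$. Put $P'=\sum_{l\le L}w_l$, so that
\begin{equation}\label{eq:pprime}
P'\le\min\{L(M-1)N^2,\ ND_L\}.
\end{equation}
By Eq.~\eqref{eq:lanes}, $\kappa\le d+\min\{P_\infty,P'\}$. It therefore suffices to bound $d$ below by a suitable multiple of $\min\{P_\infty,P'\}$.

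If $L=1$, then $F$ is an arbitrary $M\times N_0$ matrix of rank at most $N$, and $d\ge M\min(N,N_0)\ge\min\{P_\infty,P'\}$. Assume from now on that $L\ge2$.

\emph{Part (b).} Sum Lemma~\ref{lem:digits}, with $r=M-2$, over $L/2<k\le L$. This gives
\[
d\ge\frac L2\min\Big\{\frac{N^2}4,\ \Big(\frac L{16M}\Big)^{M-2}\min(N,N_0)\Big\}.
\]
Since $D_L\le(2L)^{M-1}$, Eq.~\eqref{eq:pprime} shows that $d\ge c_M\min\{P_\infty,P'\}$ for some $c_M>0$. This also proves (a) and (c) for $M\le4$, so assume $M\ge5$ below.

\emph{Part (c).} If $N\le L$, use $r=2$ instead. For $k>L/2$ we can take $K\ge L/32\ge N/32$. Hence $d\ge L(M-1)N^2/2048\ge P'/2048$.

If $N\le N_0$, then either $N\ge D_L$ and $d=P_\infty$, or Theorem~\ref{thm:exact} applies. In the latter case $Nh_l\ge w_l/2$ for every $l$, because the exceptional value of $h_2$ is at least $(M-1)N/2$. Thus $d\ge P'/2$.

\emph{Part (a).} The case $N\le L$ is covered by (c). If $N>L$, Eq.~\eqref{eq:harmonic} and $\rho_M\tau\le40$ give $\kappa/d\le e^2[41+4L/(M-2)]$.

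It remains to pass from $d$ to $\Pall$. The ratio $\kappa(N)/N^2$ is nonincreasing, and $\lfloor N/2\rfloor\ge N/3$ for $N\ge2$. Hence $\kappa(\lfloor N/2\rfloor)\ge\kappa(N)/9$. The condition in (c) is preserved when the width is halved. Lemma~\ref{lem:rank} completes the proof, after multiplying $\Lambda$ by $9$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

The upper bound follows from Eqs.~\eqref{eq:upper} and~\eqref{eq:pprime}. For the lower bound we may assume $L>4N$. Put $n=N-2$ and $r=L-4(n-1)$. Use $n$ lanes to compute, at the two ends of the network,
\[
p_s=g_1^{2s}g_3^{2(n-1-s)},\qquad q_s=\binom{n-1}{s}g_2^{2s}g_3^{2(n-1-s)}{\bf e}_1^\top,\qquad 0\le s<n .
\]
Between them place the $r$ layers $\ell_kI$, where $\ell_k=g_M+kg_1$ and $k=1,\dots,r$. The output is
\[
\ell_1\cdots\ell_r\,(g_1^2g_2^2+g_3^4)^{n-1}{\bf e}_1^\top .
\]
Each quartic factor is a sum of two monomials, and so it can be computed by four layers of width two. The two remaining neurons in each layer can therefore compute the negative of this output. The full network has $F=0$.

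Vary the $k$th middle layer by an $n\times n$ matrix $C_k$ of linear forms in $g_1,\dots,g_{M-1}$. To first order, $F$ changes by $\sum_k(\prod_{j\ne k}\ell_j)\,pC_kq$. Suppose that this vanishes. Substituting $g_M=-kg_1$ removes all terms but the $k$th and leaves $pC_kq$ unchanged, so $pC_kq=0$. The products $g_mp_sq_t$ with $m<M$ are nonzero multiples of distinct monomials, by the parity argument of Lemma~\ref{lem:digits}. Hence every $C_k$ is zero.

The Jacobian thus has rank at least $r(M-1)n^2$ at a real point with $F=0$. Since $r\ge L-4N$, Lemma~\ref{lem:rank} gives Eq.~\eqref{eq:deep}. \qed

\subsection{Proof of Corollary~\ref{cor:width}}

The ratio $\Pcut(N)/N$ is nondecreasing, and $\Pcut(N_*-1)<P_\infty$ if $N_*>1$. Together with Eq.~\eqref{eq:upper}, this proves the first claim.

For the second claim we use the irreducibility of $S_L^{N_0}$, which plays a related role in \cite{nenashev}. Let $T_1$ and $T_2$ be the complex Jacobian ranges of generic networks of widths $N_1$ and $N_2$. Let $Q_1$ and $Q_2$ be the orthogonal projectors onto their orthogonal complements in $S_L^{N_0}$. Any $u\in U(M)\times U(N_0)$ maps networks to networks. Placing the first network beside the transformed second one gives
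\[
P_\infty-d(N_1+N_2)\le\dim(T_1^\perp\cap uT_2^\perp)\le\Tr(Q_1uQ_2u^*).
\]
By Schur's lemma, the Haar average of the right side is $\Tr Q_1\Tr Q_2/P_\infty$. Therefore
\[
1-\frac{d(N_1+N_2)}{P_\infty}\le\Big(1-\frac{d(N_1)}{P_\infty}\Big)\Big(1-\frac{d(N_2)}{P_\infty}\Big).
\]
Appendix~\ref{app:cut} gives $d(N_*)\ge P_\infty/\Lambda$, so $d(kN_*)\ge(1-e^{-k/\Lambda})P_\infty$. Take $k=\lceil\Lambda\log(1/\epsilon)\rceil$ and apply Lemma~\ref{lem:rank}. \qed

\end{document}
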